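# Confidence Intervals of Optimal Length for the Test Error of a Linear Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for the test error of a learned linear classifier is non-regular when a fraction $\nu$ of the inputs lies on or near the limiting decision boundary. The adaptive confidence interval of Laber and Murphy remains valid in this setting, but with $p$ features and $n$ observations its length can be of order $\sqrt{\nu p/n}$. We show that the optimal order is $\{1+\sqrt{\nu}\,(\log 2p)^{1/4}\}/\sqrt n$. We construct an interval that has finite-sample coverage under every distribution, attains this length without knowledge of $\nu$, and is asymptotically exact whenever $\nu\sqrt{\log 2p}\to0$. The length bound holds for general convex losses under fixed and local alternatives, and for smooth losses with $p$ growing as a small power of $n$. A matching lower bound shows that no valid interval has length of smaller order.

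**Keywords:** Classification, Test Error, Confidence Intervals, Non-Regular Asymptotics, Minimax Rate

## 1 Introduction

Suppose that a linear classifier with $p$ coefficients has been fitted to $n$ independent (feature, label) pairs. Its test error is the probability that this particular classifier mislabels a new input. If a fraction $\nu>0$ of the inputs lies on the limiting decision boundary, the predictions at those inputs never stabilize, and the normal approximation and the bootstrap fail. Laber and Murphy (2011) introduced the Adaptive Confidence Interval (ACI) for this problem. It takes a supremum over all linear classifications of the points near the boundary, and they proved it asymptotically valid for fixed $p$. The later review of Laber and Qian (2018) uses the same supremum. As we show below, the supremum can cost a length of order $\sqrt{\nu p/n}$.

Most subsequent work changes the target or assumes stability. Bayle et al. (2020) obtain exact intervals for the average error of the cross-validation fits under stability conditions, and Nachum et al. (2026) study the limits of cross-validation through the majority rule. Park and Lee (2026) treat the full-sample logistic fit with many features, but their intervals are for the smooth Brier and log losses. Andrews et al. (2024) give intervals for the value of an option selected from a finite list.

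Closest in technique are the Stein-type corrections of Gupta et al. (2021) and Chen et al. (2025) for threshold decisions based on Gaussian observations. The former treat weakly coupled decisions. The latter use a sinc kernel to obtain near-parametric rates for decisions made coordinate by coordinate. For a linear classifier, coordinatewise decisions correspond to inputs with mutually orthogonal directions. In general there is a continuum of decisions with arbitrary correlations.

We determine the cost of non-regularity in this generality. It is governed by
$$\lambda=\nu\sqrt{\log 2p},$$
and the optimal length has order $(1+\sqrt\lambda)/\sqrt n$. Thus the factor $\sqrt p$ of the ACI can be replaced by $(\log 2p)^{1/4}$, and by nothing smaller. The upper bound rests on a geometric inequality, Lemma A.1, which holds for every configuration of the inputs.

Section 2 describes the setting and shows how long the ACI can be. Section 3 constructs the new interval, states its properties, and gives the lower bound. Section 4 comments on computation, and Section 5 discusses limitations. The remaining proofs are in the Appendix.

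## 2 Motivation

Let $Z_i=(X_i,Y_i)$, $i\le n$, be iid from a distribution $P$ on $(\mathbb R^p\setminus\{0\})\times\{-1,1\}$, with empirical measure $\mathbb P_n$. Put $\ell_\beta(z)=1_{yx^\top\beta<0}$. The coefficient $\hat\beta_n$ minimizes $\mathbb P_nL(Z,\beta)$, and the test error is
$$\tau=P\ell_{\hat\beta_n}.$$
The assumptions of Laber and Murphy (2011) on the loss are as follows.

- **(A1)** $L(z,\cdot)$ is convex.
- **(A2)** $Q(\beta)=PL(Z,\beta)$ is finite everywhere.
- **(A3)** $Q$ has a unique minimizer $\beta^*$.
- **(A4)** A subgradient $g(Z,\beta)$ of $L$ is square integrable for $\beta$ near $\beta^*$.
- **(A5)** $Q$ is twice continuously differentiable at $\beta^*$, with positive definite Hessian $H$.

Write $\Omega=\operatorname{Var}g(Z,\beta^*)$, $\Sigma=H^{-1}\Omega H^{-1}$ and $\psi^*=-H^{-1}g(\cdot,\beta^*)$. Under (A1)–(A5) (Haberman 1989; Niemiro 1992),
$$\hat\beta_n-\beta^*=\mathbb P_n\psi^*+o_P(n^{-1/2}).\tag{1}$$

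Let $\mathbb G$ be the $P$-Brownian bridge, and let $f_u=1_{x^\top\beta^*=0}\,\ell_u+1_{x^\top\beta^*\ne0}\,\ell_{\beta^*}$. The length of the $1-\alpha$ ACI, multiplied by $\sqrt n$, is the $1-\alpha/2$ quantile of a bootstrapped upper bound minus the $\alpha/2$ quantile of a bootstrapped lower bound. Theorems 3.1 and 3.3 of Laber and Murphy state that these bootstrap laws converge in probability to those of $\sup_u\mathbb Gf_u$ and $\inf_u\mathbb Gf_u$.

**Proposition 2.1.** *Let $\alpha<1/2$, $p\ge2$ and $0<\nu<1$, and use squared error loss. There is a $P$ satisfying (A1)–(A5), with $\Omega$ nonsingular and $P(X^\top\beta^*=0)=\nu$, under which the ACI has length at least $\frac13\sqrt{\nu(p-1)/n}$ with probability tending to one.*

*Proof.* Let $J$ equal each $j<p$ with probability $\nu/(p-1)$, and equal $p$ otherwise. Given $J$, let $\xi\sim N(1_{J=p},1)$. Let $Y$ be an independent random sign and put $X=Y\xi e_J$. Then $\beta^*=e_p/2$ and the assumptions hold. For $u\in\{-1,1\}^p$,
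$$\mathbb Gf_u=G_0-\tfrac12\sqrt{\nu/(p-1)}\sum_{j<p}u_jG_j,$$
where $G_1,\dots,G_{p-1}$ are standard normal, $G_0$ is centered normal, and all are independent. With probability at least $1/4>\alpha/2$, we have $G_0\ge0$ and at least half of the $|G_j|$ exceed $0.674$. The supremum is then at least $0.168\sqrt{\nu(p-1)}$. The infimum is symmetric. ∎

In this example $\operatorname{sign}(x^\top\beta^*)$ is a Bayes rule. A linear Bayes rule therefore does not make the limits of the two bounds coincide, contrary to case (i) of Corollary 3.2 of Laber and Murphy.

The intuition behind our alternative is as follows. The indicator of a negative margin is a superposition of waves $e^{\mathrm it\cdot\text{margin}}$. At frequency $t$, two inputs give nearly uncorrelated waves unless their standardized directions are within about $1/t$ of each other. Leave-one-out estimation removes all of an observation's influence on its own margin, which adds noise that grows with $t$. We remove only the part of that influence that is not shared with neighbors at distance $1/t$.

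## 3 Spectral confidence interval

We first construct the interval, which we call the Spectral Confidence Interval (SCI). We then state its properties under general conditions, verify those conditions, and show that its length is optimal.

### 3.1 Construction of the SCI

Fix $\alpha\in(0,1)$ and $n\ge30$. Put
$$N=\lfloor n/3\rfloor,\qquad m=\lfloor N/\log n\rfloor,\qquad T=N^{1/3},\qquad M=\sqrt N/(4T).$$
Divide the sample into folds $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of sizes $n-2N,N,N$, with empirical measures $\mathbb P_{(1)},\mathbb P_{(2)},\mathbb P_{(3)}$. Take disjoint subsets $\mathcal D_1,\mathcal D_2\subset\mathcal T_1$, each of size $m$. The folds are used only for inference. The classifier $\hat\beta_n$ is fitted to all $n$ observations.

*Pretest.* Following Laber and Murphy, we first isolate the inputs near the boundary. Let $\hat\beta_0$ be the fit to $\mathcal D_1$, and let
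$$S=\{z:|x^\top\hat\beta_0|\le n^{-1/4}|x|\}.$$
Let $\hat\nu$ be $1/\log n$ plus the fraction of $\mathcal D_2$ that lies in $S$. Define
$$\hat\lambda=\hat\nu\sqrt{\log2p},\qquad \omega=\frac\alpha4\min(1,\hat\lambda^{1/3}),\qquad \eta_n=\frac{\log^2n}{4m}+\frac1{T^2},\qquad \alpha'=\alpha-2\omega-\eta_n.$$

*Linearization.* From $\mathcal T_1$ compute the fit $\hat\beta_{(1)}$ and positive definite estimates $\hat H$ and $\hat\Sigma$, using arbitrary default values if they are undefined. Let $\psi=-\hat H^{-1}g(\cdot,\hat\beta_{(1)})$, and define
$$v(z)=\hat\Sigma^{-1/2}\psi(z)\,1_{|\hat\Sigma^{-1/2}\psi(z)|\le M},\qquad a(z)=\frac{y\,\hat\Sigma^{1/2}x}{|\hat\Sigma^{1/2}x|}.$$
Thus $\ell_\beta(z)=1_{a(z)^\top\hat\Sigma^{-1/2}\beta<0}$. Write $v_i=v(Z_i)$ and $a_i=a(Z_i)$. Form the one-step estimator
$$\tilde\beta=\hat\beta_{(1)}+\frac Nn\Big\{2\mathbb P_{(2)}\psi+\hat\Sigma^{1/2}(\mathbb P_{(3)}-\mathbb P_{(2)})v\Big\}.$$
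Its standardized version is
$$W=\frac n{\sqrt N}\hat\Sigma^{-1/2}\tilde\beta=\Gamma+\frac1{\sqrt N}\sum_{i\in\mathcal T_3}v_i,$$
where $\Gamma$ depends only on $\mathcal T_1$ and $\mathcal T_2$. Put $W_i=W-v_i/\sqrt N$. We check the standardization by testing whether
$$\mathbb P_{(2)}vv^\top\preceq2I\quad\text{and}\quad\operatorname{Var}_{\mathbb P_{(2)}}(v)\succeq I/2.\tag{2}$$

*Correction by frequency.* Let $\zeta$ have the Fejér density $(1-\cos r)/(\pi r^2)$, whose characteristic function is $(1-|t|)_+$. By Fourier inversion,
$$h(s):=\Pr(s<\zeta/T)=\frac12-\frac1\pi\int_0^T\Big(1-\frac tT\Big)\frac{\sin ts}{t}\,dt.$$
Put $K_t(a,a')=\exp(-t^2|a-a'|^2/144)$. Set $\bar a_t=0$ for $t<1$, and for $t\ge1$ set
$$\bar a_t(z)=\frac{a(z)+\sum_{j\in\mathcal T_2}1_S(Z_j)K_t(a(z),a_j)\,a_j}{1+\sum_{j\in\mathcal T_2}1_S(Z_j)K_t(a(z),a_j)}.$$
This local average is a mean-shift step (Fukunaga and Hostetler 1975). We estimate $P\{1_Sh(a^\top W)\}$ by
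$$\tilde\tau=\frac1N\sum_{i\in\mathcal T_3}1_S(Z_i)\left[\frac12-\frac1\pi\int_0^T\Big(1-\frac tT\Big)\sin\Big\{t\Big(a_i^\top W_i+\frac{v_i^\top\bar a_t(Z_i)}{\sqrt N}\Big)\Big\}\frac{dt}t\right].\tag{3}$$

*The interval.* Let $\tilde\ell=1_{S^c}\ell_{\hat\beta_0}+1_Sh(a^\top W)$ and $\tau_0=P1_{S^c}\ell_{\hat\beta_0}$. Then
$$\tau=\tau_0+P\{1_Sh(a^\top W)\}+P(\ell_{\hat\beta_n}-\tilde\ell).\tag{4}$$
Let $\mathcal J$ be the level $1-\alpha'$ Clopper–Pearson interval for $\tau_0$, computed from the $n-2m$ observations outside $\mathcal D_1\cup\mathcal D_2$. Put $\hat\delta=\mathbb P_{(3)}|\ell_{\hat\beta_n}-\tilde\ell|$ and
$$\Psi_\omega(\delta)=C_1\left[\sqrt{\frac{\delta\{p\log(e/\delta)+\log(1/\omega)\}}N}+\frac{p\log N+\log(1/\omega)}N\right],\qquad \hat r=\sqrt{\frac{C_0\hat\lambda}{\omega N}}+\Psi_\omega(\hat\delta).$$
Here $C_0$ and $C_1$ are the absolute constants of Proposition A.3 and Lemma A.4. If (2) fails or $\eta_n>\alpha/4$, the SCI is $\mathcal I=[0,1]$. Otherwise it is the sum of sets
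$$\mathcal I=\mathcal J+\tilde\tau+\mathbb P_{(3)}(\ell_{\hat\beta_n}-\tilde\ell)+[-\hat r,\hat r].$$

### 3.2 Properties of the SCI

In asymptotic statements, $P$, $p$ and a deterministic centering $\beta^*$ may depend on $n$. Define
$$\nu(P)=P\big(|X^\top\beta^*|\le2n^{-1/4}|X|\big),\qquad\lambda=\nu(P)\sqrt{\log2p},\qquad\tau^*=P\ell_{\beta^*}.$$
Validity of the SCI needs no assumptions. For its length we use the following conditions.

- **(C1)** $p=O(n^\gamma)$ for some $\gamma<1/3$, and (2) holds with probability tending to one.
- **(C2)** $\sqrt n\,|\hat\Sigma^{-1/2}(\hat\beta_n-\tilde\beta)|=o_P\{1/(p\log2p)\}$.
- **(C3)** $|\hat\beta_n-\beta^*|+|\hat\beta_0-\beta^*|=o_P(n^{-1/4})$.

**Theorem 3.1.**

1. *For every $n\ge30$, every $p$ and every $P$, we have $\Pr(\tau\in\mathcal I)\ge1-\alpha$.*
2. *Under (C1)–(C3), with $C_\alpha$ depending only on $\alpha$,*
$$\sqrt n\,|\mathcal I|\le2z_{1-\alpha/2}\sqrt{\tau^*(1-\tau^*)}+C_\alpha(\lambda^{1/3}+\lambda^{1/2})+o_P(1).$$
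3. *If in addition $\lambda\to0$ and $\tau^*$ is bounded away from $0$ and $1$, then $\Pr(\tau\in\mathcal I)\to1-\alpha$.*

The first term in part 2 is the scaled length of the usual normal interval. The second is the charge for non-regularity.

### 3.3 Local alternatives and growing dimension

The first corollary covers the setting of the ACI.

**Corollary 3.2.** *Fix $p$ and $P$. Assume (A1)–(A5), that $\Omega$ is nonsingular, and that $\hat H$ and $\hat\Sigma$ are consistent. Then (C1)–(C3) hold under $P$ and under every contiguous sequence of alternatives, and*
$$\lambda\to P(X^\top\beta^*=0)\sqrt{\log2p}.$$

The SCI therefore retains the exactness of the ACI under the margin condition $P(X^\top\beta^*=0)=0$. In the example of Proposition 2.1, the limiting ratio of its length to that of the ACI is at most a constant times $(\log2p)^{1/4}/\sqrt p$, for fixed $\alpha$ and $\nu$.

Next let $p$ grow. Take $L(z,\beta)=\phi(yx^\top\beta)$, where $\phi$ is convex, $\phi''$ is bounded and Lipschitz, and $\phi'(0)<0<\phi''(0)$. Squared error and logistic loss are examples. Use the plug-in estimates $\hat H=\mathbb P_{(1)}\nabla^2L(Z,\hat\beta_{(1)})$ and $\hat\Sigma=\mathbb P_{(1)}\psi\psi^\top$.

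For a constant $K$, let $\mathcal P_n(\nu)$ consist of all $P$ for which $Q$ has a minimizer $\beta^*$ and

- $|X|$ and $|g(Z,\beta^*)|$ are at most $K\sqrt p\log^2n$ almost surely;
- the eigenvalues of $PXX^\top$, $H$ and $\Omega$ lie in $[1/K,K]$;
- $\nu(P)\le\nu$.

The class $\mathcal P_n(1)$ involves no margin condition.

**Corollary 3.3.** *Let $p\le n^\gamma$ with $\gamma<1/5$. Then (C1)–(C3) hold along every sequence in $\mathcal P_n(1)$. Consequently, for every sequence $\nu=\nu_n\in[0,1]$,*
$$\sup_{P\in\mathcal P_n(\nu)}\Pr\Big[\sqrt n\,|\mathcal I|>C'_\alpha\{1+\sqrt\nu\,(\log2p)^{1/4}\}\Big]\to0,$$
*where $C'_\alpha$ depends only on $\alpha$.*

### 3.4 Optimality

**Theorem 3.4.** *Let $\phi$ and $p$ be as in Corollary 3.3, let $K$ exceed a constant depending on $\phi$, and let $\alpha<1/2$. For every $\epsilon>0$ there is $c=c(\epsilon,\phi)>0$ with the following property. If $\nu=\nu_n\in[0,1]$ and the intervals $\mathcal I'_n$ satisfy*
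$$\liminf_n\inf_{P\in\mathcal P_n(\nu)}\Pr(\tau\in\mathcal I'_n)\ge1-\alpha,$$
*then*
$$\liminf_n\sup_{P\in\mathcal P_n(\nu)}\Pr\Big[\sqrt n\,|\mathcal I'_n|\ge c\{1+\sqrt\nu\,(\log2p)^{1/4}\}\Big]\ge1-2\alpha-\epsilon.$$

The competing interval may use the value of $\nu$, and it need only be asymptotically valid on $\mathcal P_n(\nu)$. The SCI is thus rate optimal for all $\nu$ simultaneously. In particular, valid intervals of length $O(n^{-1/2})$ exist on $\mathcal P_n(\nu)$ if and only if $\nu\sqrt{\log2p}$ is bounded.

## 4 Computation

The SCI requires three fits, a binomial interval, and the one-dimensional integral in (3). The inner products $a_i^\top a_j$ and $v_i^\top a_j$ are computed once in $O(n^2p)$ operations. Each evaluation of the summed integrand then costs $O(n^2)$. No resampling or mixed integer programming is involved.

## 5 Discussion

Most of the length that a supremum over classifiers adds in non-regular problems is unnecessary. What cannot be removed is a term of order $\sqrt{\nu/n}\,(\log 2p)^{1/4}$. The lower bound uses orthogonal inputs, so Lemma A.1 shows that no other geometry is harder by more than a constant factor.

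The improvement concerns the order of the length. We have not optimized $C_0$ and $C_1$, and check (2) can succeed only when $N\ge512p^3$. The ACI may well be shorter when $p$ or $n$ is small, and we make no empirical claim. The restriction $\gamma<1/5$ comes from linearizing the fit. The optimal length when $p$ is comparable to $n$ is not settled here.

## Appendix: Proofs

In Sections A.1–A.3, $\lesssim$ denotes inequality up to an absolute constant. Inside integrals we write $a,v$ for $a(z),v(z)$ and $a',v'$ for $a(z'),v(z')$.

### A.1 A geometric inequality

The following proof was suggested by random partitions of Euclidean point sets (Charikar et al. 1998; Lee and Naor 2005).

**Lemma A.1.** *Let $\mu$ be a measure of mass $\sigma$. Let $a(z)$ be unit vectors in $\mathbb R^p$, and suppose $\int vv^\top d\mu\preceq4I$. For every $b>0$,*
$$\int\min_{u\in\mathbb R}\left\{\int e^{-|a-a'|^2/b^2}(v^\top a'-u)^2\,d\mu(z')\right\}d\mu(z)\lesssim\sigma\min(1,b^2\log2p).$$

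*Proof.* Taking $u=0$ gives the bound $4\sigma$. For the other bound, replace $\mu,v,a$ by $\mu/\sigma$, $\sqrt\sigma v/2$ and $a/b$. We may then assume that $\mu$ is a probability measure, $\int vv^\top d\mu\preceq I$ and $b=1$, with $a$ no longer of unit length. We must bound the integral by a multiple of $\log2p$.

Put $r^2=2\log2p$ and $d=|a-a'|$. Call $z$ *heavy* if $\mu\{z':d\le r\}\ge1/p$, and *light* otherwise.

For light $z$, take $u=v^\top a$. The inner integral is at most
$$|v|^2\int d^2e^{-d^2}d\mu(z')\le|v|^2(1/p+e^{-r^2/2}).$$
Since $\int|v|^2d\mu\le p$, the light points contribute at most $3/2$.

Among the values of $a$ at heavy points, choose a maximal set $c_1,\dots,c_k$ with pairwise distances greater than $2r$. The balls of radius $r$ around these centers are disjoint and each has mass at least $1/p$, so $k\le p$. Every heavy point has $a$ within $2r$ of a center.

Let $c(w)$ be the center nearest to $w$, with ties broken by index, and put $\rho(w)=|w-c(w)|$. Let $\xi\sim N(0,I)$. We claim that
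$$E|c(w+2\xi)-w|^2\lesssim\rho(w)^2+\log2p.\tag{5}$$
To see this, set $D=|c(w+2\xi)-w|$ and $G=\max_l|\xi^\top(c_l-w)|/|c_l-w|$, with $0/0=0$. The point $w+2\xi$ is no farther from $c(w+2\xi)$ than from $c(w)$. Expanding the squares gives $D^2-\rho(w)^2\le4G\{D+\rho(w)\}$, and hence $D\le\rho(w)+4G$. Since $EG^2\lesssim\log2k$, (5) follows.

For heavy $z$, let $u(z)$ be a median of $v^\top c(a+2\xi)$. Fix $z'$ and suppose that $v^\top a'\ge u(z)$; the other case is symmetric. The set $F=\{w:v^\top c(w)\le u(z)\}$ has probability at least $1/2$ under $N(a,4I)$. The likelihood ratio of $N(a,4I)$ to $N(a',4I)$ has second moment $e^{d^2/4}$. By the Cauchy–Schwarz inequality, $F$ therefore has probability at least $e^{-d^2/4}/4$ under $N(a',4I)$. On $F$ we have $v^\top\{a'-c(w)\}\ge v^\top a'-u(z)\ge0$. Hence
$$e^{-d^2/4}\{v^\top a'-u(z)\}^2\le4E\big[v^\top\{a'-c(a'+2\xi)\}\big]^2.$$

The vector in braces on the right does not depend on $z$. Also $d\ge\{\rho(a')-2r\}_+$. Integrating over heavy $z$, and using $\int vv^\top d\mu\preceq I$ and (5), we obtain
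$$\int_{\text{heavy}}e^{-d^2}\{v^\top a'-u(z)\}^2d\mu(z)\lesssim e^{-\frac34\{\rho(a')-2r\}_+^2}\{\rho(a')^2+\log2p\}\lesssim\log2p.$$
Integration over $z'$ completes the proof. ∎

### A.2 Mean squared error of $\tilde\tau$

Throughout this section we condition on $\mathcal T_1$, so that $a$, $v$ and $S$ are fixed. Put $\sigma=P(S)$ and suppose that
$$Pvv^\top\preceq4I,\qquad\operatorname{Var}_P(v)\succeq I/4.\tag{6}$$
Define $u_t(z)=v(z)^\top\bar a_t(z)$ and
$$V(t)=t^2\int_S\int_SK_t(a,a')\{v^\top a'-u_t(z)\}^2\,dP(z')\,dP(z).$$

**Lemma A.2.** *For $t\ge1$, $EV(t)\lesssim\sigma\min(t^2,\log2p)$.*

*Proof.* We may assume $\sigma>0$. Fix $z$ and put $b=12/t$. Index $\mathcal T_2$ by $j=1,\dots,N$, and set
$$k_j=1_S(Z_j)K_t(a,a_j),\qquad y_j=v^\top(a_j-a),$$
$$D=Ek_1,\qquad \bar y=E(k_1y_1)/D,\qquad V_z=Ek_1(y_1-\bar y)^2.$$
Then $V_z$ is the minimum in Lemma A.1, with $\mu$ the restriction of $P$ to $S$. The inner integral in $V(t)$ equals $V_z+D(\hat y-\bar y)^2$, where $\hat y=\sum k_jy_j/(1+\sum k_j)$. By Jensen's inequality,
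$$(\hat y-\bar y)^2\le\frac{\bar y^2+\sum_jk_j(y_j-\bar y)^2}{1+\sum_jk_j}.$$
Let $k_0$ be an independent copy of $k_1$. Since $k_0\le1$, exchangeability gives, with $0/0=0$,
$$D\,E\frac1{1+k_1+\dots+k_l}\le E\frac{k_0}{k_0+\dots+k_l}\le\frac1{l+1}.$$
Drop $k_j$ from the denominator of the $j$th term in the Jensen bound. It follows that
$$D\,E(\hat y-\bar y)^2\le V_z+\bar y^2\min(D,1/N).$$

Next, $k_1|a_1-a|^2=b^2k_1\log(1/k_1)$. By concavity of $x\log(1/x)$,
$$\bar y^2\le E(k_1y_1^2)/D\le M^2b^2\log(1/D).$$
Thus $\bar y^2\min(D,1/N)\le M^2b^2(\log N)/N\lesssim b^2$. Integrate over $z\in S$ and apply Lemma A.1. ∎

**Proposition A.3.** *There is an absolute constant $C_0$ such that, under (6),*
$$E\big[\tilde\tau-P\{1_Sh(a^\top W)\}\big]^2\le C_0\,\sigma\sqrt{\log2p}\,/N.$$

*Proof.* Condition also on $\mathcal T_2$, which fixes $\Gamma$ and $u_t$. Index $\mathcal T_3$ by $1,\dots,N$ and write $\varepsilon=N^{-1/2}$. Split the integrals defining $h$ and $\tilde\tau$ at $t=1$.

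*Low frequencies.* The function
$$h_0(s)=\frac12-\frac1\pi\int_0^1\Big(1-\frac tT\Big)\frac{\sin ts}t\,dt$$
is 1-Lipschitz and bounded by $2$ in absolute value. Put $F(w)=P\{1_Sh_0(a^\top w)\}$ and $D_i=1_S(Z_i)h_0(a_i^\top W_i)-F(W_i)$. The low-frequency error is
$$\frac1N\sum_iD_i+\frac1N\sum_i\{F(W_i)-F(W)\}.$$
By (6), $E\{F(W_i)-F(W)\}^2\le4\sigma/N$. Also $ED_i^2\le4\sigma$.

For the covariances we use the classical leave-one-out argument (Rogers and Wagner 1978). Let $D_i^j$ be $D_i$ with $\varepsilon v_j$ deleted from $W_i$. Both $D_i$ and $D_i^j$ have mean zero over $Z_i$, and $D_i^j$ does not involve $Z_j$. Hence, for $i\ne j$,
$$ED_iD_j=E(D_i-D_i^j)(D_j-D_j^i)\le\varepsilon^2E\{1_S(Z_i)(a_i^\top v_j)^2\}\le4\sigma/N.$$
The low-frequency error therefore has second moment $\lesssim\sigma/N$.

*A characteristic function bound.* Let $\chi(\theta)=Pe^{\mathrm i\varepsilon\theta^\top v}$. By (6), $|1-\chi(\theta)|\le2\varepsilon|\theta|$. If $|\theta|\le2T$, then $|\varepsilon\theta^\top(v-v')|\le4\varepsilon TM=1$. Since $\cos x\le1-x^2/3$ on $[-1,1]$,
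$$|\chi(\theta)|^2=\iint\cos\{\varepsilon\theta^\top(v-v')\}\,dP\,dP\le1-\frac{|\theta|^2}{6N}.$$
As $N\ge8$, we obtain
$$|\chi(\theta)|^{N-2}\le e^{-|\theta|^2/16}\qquad(|\theta|\le2T).\tag{7}$$

*High frequencies.* Put $w(t)=(1-t/T)/t$ and
$$R_i(t)=1_S(Z_i)e^{\mathrm it\{a_i^\top W_i+\varepsilon u_t(Z_i)\}}-\int_Se^{\mathrm ita^\top W}dP.$$
The high-frequency error is $-(\pi N)^{-1}\operatorname{Im}\sum_i\int_1^TwR_i\,dt$. Its second moment, multiplied by $N$, is at most
$$E\Big|\int_1^TwR_1\,dt\Big|^2+N\int_1^T\!\!\int_1^T\big|ER_1(t)\overline{R_2(s)}\big|\,\frac{ds\,dt}{st}.\tag{8}$$
For $s,t\ge1$ we have $1/s\le(1+|t-s|)/t$, so
$$\int_1^\infty e^{-(t-s)^2/32}\,\frac{ds}s\lesssim\frac1t.\tag{9}$$

For the first term of (8), treat the two parts of $R_1$ separately. Condition on $Z_1=z$ in the first part, and apply the Cauchy–Schwarz inequality to the integral over $z\in S$ in the second. For fixed $z$, each part has second moment at most
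$$\int_1^T\!\!\int_1^T|\chi((t-s)a)|^{N-1}\,\frac{ds\,dt}{st}\lesssim1,$$
by (7) and (9). The first term of (8) is thus $\lesssim\sigma$.

For the second term, write $\theta=ta-sa'$ and $\chi=\chi(\theta)$, and put
$$A=e^{\mathrm i\varepsilon\{tu_t(z)-sv^\top a'\}},\qquad B=e^{\mathrm i\varepsilon\{tv'^\top a-su_s(z')\}}.$$
Expand $R_1(t)\overline{R_2(s)}$ into four products. By independence, their expectations are the integrals over $S\times S$ of $e^{\mathrm i\theta^\top\Gamma}$ times
$$\chi^{N-2}AB,\qquad-\chi^{N-1}A,\qquad-\chi^{N-1}B,\qquad\chi^N.$$
This gives the exact factorization
$$ER_1(t)\overline{R_2(s)}=\int_S\int_Se^{\mathrm i\theta^\top\Gamma}\chi^{N-2}(A-\chi)(B-\chi)\,dP\,dP.$$
We have $|A-\chi|\le\varepsilon\{|tu_t(z)-sv^\top a'|+2|\theta|\}$, and symmetrically for $B$. By (7),
$$N\big|ER_1(t)\overline{R_2(s)}\big|\le\tfrac12\{U(t,s)+U(s,t)\},$$
where
$$U(t,s)=\int_S\int_Se^{-|\theta|^2/16}\big\{t|u_t(z)-v^\top a'|+|t-s|\,|v^\top a'|+2|\theta|\big\}^2dP\,dP.$$

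Because $a$ and $a'$ are unit vectors, $|\theta|\ge|t-s|$ and $t|a-a'|\le|\theta|+|t-s|\le2|\theta|$. Hence
$$e^{-|\theta|^2/16}\le e^{-(t-s)^2/32}K_t(a,a'),\qquad|\theta|^2e^{-|\theta|^2/16}\lesssim e^{-(t-s)^2/32}.$$
Moreover $\int_S\int_S(v^\top a')^2dP\,dP\le4\sigma$. It follows that $U(t,s)\lesssim e^{-(t-s)^2/32}\{V(t)+\sigma\}$.

By (9), the second term of (8) is $\lesssim\int_1^T\{V(t)+\sigma\}t^{-2}dt$. Average over $\mathcal T_2$ and apply Lemma A.2. The result follows because
$$\int_1^\infty\min(t^2,\log2p)\,t^{-2}\,dt\le2\sqrt{\log2p}.\qquad∎$$

### A.3 Proof of Theorem 3.1

We use the following theorem of Li, Long and Srinivasan (2001). Let $\mathcal G$ be a class of indicators of VC dimension $d$, and let $u,s,\eta\in(0,1/2]$. If
$$N\ge C\{d\log(1/u)+\log(1/\eta)\}/(s^2u)$$
for a certain absolute constant $C$, then with probability at least $1-\eta$,
$$|\mathbb P_Nf-Pf|\le s(\mathbb P_Nf+Pf+u)\quad\text{for all }f\in\mathcal G.$$

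**Lemma A.4.** *For a suitable absolute constant $C_1$, given $\mathcal T_1$, with probability at least $1-\omega$,*
$$|(\mathbb P_{(3)}-P)(\ell_{\hat\beta_n}-\tilde\ell)|\le\Psi_\omega(\hat\delta).$$

*Proof.* Let $\mathcal F$ consist of all $\ell_\beta$ and all $f_{w,r}=1_{S^c}\ell_{\hat\beta_0}+1_S1_{a^\top w<r}$. The class $\mathcal G=\{(f_1-f_2)_+:f_1,f_2\in\mathcal F\}$ has VC dimension $O(p)$.

Put $u_j=2^{-j}$ and $x_j=C'\{pj+\log(1/\omega)\}/N$, with $C'$ a large absolute constant. Call $j\ge1$ admissible if $u_j\ge4x_j$. The admissible indices form an initial segment and satisfy $j\le\log_2N$. If there are none, then $\Psi_\omega\ge2$ for large $C_1$, and the lemma is trivial.

Apply the cited theorem to each admissible $j$, with $u=u_j$, $s=\sqrt{x_j/u_j}$ and $\eta=2^{-j}\omega$. With probability at least $1-\omega$, for all such $j$ and all $f\in\mathcal G$,
$$|(\mathbb P_{(3)}-P)f|\le2\sqrt{x_j/u_j}\,(2\mathbb P_{(3)}f+u_j).$$
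If $\mathbb P_{(3)}f\le\delta\le1$, take the largest admissible $j$ with $u_j\ge\delta/2$. The right side is at most $10\sqrt{x_ju_j}$, and either $u_j<\delta$ or $u_j<8x_{j+1}$. In both cases the right side is at most $\Psi_\omega(\delta)/2$ for large $C_1$. Hence
$$|(\mathbb P_{(3)}-P)(f_1-f_2)|\le\Psi_\omega(\mathbb P_{(3)}|f_1-f_2|)\quad\text{for all }f_1,f_2\in\mathcal F.$$

Finally, $\tilde\ell=E_\zeta f_{W,\zeta/T}$. Since $\ell_{\hat\beta_n}$ is binary, $E_\zeta|\ell_{\hat\beta_n}-f_{W,\zeta/T}|=|\ell_{\hat\beta_n}-\tilde\ell|$. The function $\Psi_\omega$ is concave on $[0,1]$, so Jensen's inequality finishes the proof. ∎

*Proof of part 1.* First we bound the probability that (2) holds while (6) fails. Condition on $\mathcal T_1$.

If $P(e^\top v)^2>4$ for some unit vector $e$, then (2) forces the empirical mean of $(e^\top v)^2\le M^2$ below half its expectation. By Chebyshev's inequality, this has probability at most $M^2/N$.

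If $\operatorname{Var}_P(e^\top v)<1/4$, then (2) forces the empirical mean of $\{e^\top(v-Pv)\}^2\le4M^2$ to be at least $1/2$. This has probability at most $16M^2/N=T^{-2}$.

We may assume $\eta_n\le\alpha/4$. By (4), $\tau\notin\mathcal I$ implies one of the following events.

- (a) Check (2) holds and (6) fails. This has probability at most $T^{-2}$.
- (b) $P(S)>\hat\nu$. By Chebyshev's inequality, this has probability at most $\log^2n/(4m)$.
- (c) Condition (6) holds, $P(S)\le\hat\nu$, and $|\tilde\tau-P\{1_Sh(a^\top W)\}|>\{C_0\hat\lambda/(\omega N)\}^{1/2}$. By Proposition A.3, this has probability at most $\omega$ given $\mathcal T_1$.
- (d) The bound of Lemma A.4 fails. This has probability at most $\omega$ given $\mathcal T_1$.
- (e) $\tau_0\notin\mathcal J$. This has probability at most $\alpha'$ given $\mathcal D_1\cup\mathcal D_2$.

The total probability is at most $\eta_n+E(2\omega+\alpha')=\alpha$.

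*Proof of part 2.* By (C1) and (a), both (2) and (6) hold with probability tending to one. By (C3), with probability tending to one, $P(S)\le\nu(P)$ and
$$\ell_{\hat\beta_n}=\ell_{\hat\beta_0}=\ell_{\beta^*}\quad\text{on }S^c.$$
Together with Chebyshev's inequality, this gives, with probability tending to one,
$$\hat\lambda\le\lambda+o(1),\qquad|\tau_0-\tau^*|\le\nu(P),\qquad\hat\delta\le\mathbb P_{(3)}(S)\le2\hat\nu.\tag{10}$$

By (C2), there are constants $d_n=o\{1/(p\log2p)\}$ such that $|nN^{-1/2}\hat\Sigma^{-1/2}\hat\beta_n-W|\le d_n$ with probability tending to one. On that event, for $i\in\mathcal T_3$,
$$\ell_{\hat\beta_n}(Z_i)\ne1_{a_i^\top W<\zeta/T}\quad\Longrightarrow\quad|a_i^\top W_i|\le d_n+(1+|\zeta|)/T.$$
Esseen's inequality states that $\Pr(|\xi|\le x)\lesssim x\int_{|t|\le1/x}|Ee^{\mathrm it\xi}|\,dt$ for any real random variable $\xi$. With (7), it gives $\Pr(|a_i^\top W_i|\le x\mid\mathcal T_1,\mathcal T_2,Z_i)\lesssim x$ for $x\ge1/T$. Also $E\min(1,|\zeta|/T)\lesssim(\log T)/T$. Markov's inequality now yields
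$$\hat\delta=O_P\{d_n+(\log T)/T\}=o_P\{1/(p\log2p)\}.$$
Hence $p\hat\delta\log(e/\hat\delta)=o_P(1)$. By (10), $\log(1/\omega)\le\log(12/\alpha)+\log(1/\hat\delta)$, and by construction $\log(1/\omega)=O(\log\log n)$. Therefore $\sqrt n\,\Psi_\omega(\hat\delta)=o_P(1)$, and
$$\sqrt n\,\hat r\le C_\alpha(\lambda^{1/3}+\lambda^{1/2})+o_P(1).$$

The endpoints of $\mathcal J$ are the sample proportion plus or minus
$$z_{1-\alpha'/2}\sqrt{\tau_0(1-\tau_0)/n}+o_P(n^{-1/2}).$$
This standard expansion is uniform in $\tau_0\in[0,1]$ and $\alpha'\in[\alpha/4,\alpha]$. It follows from the Berry–Esseen theorem when $\tau_0(1-\tau_0)$ stays away from zero, and from Chebyshev's inequality when it tends to zero. Moreover,
$$z_{1-\alpha'/2}-z_{1-\alpha/2}\le C_\alpha(\omega+\eta_n),\qquad\sqrt{\tau_0(1-\tau_0)}\le\sqrt{\tau^*(1-\tau^*)}+\sqrt{\nu(P)}.$$
Since $|\mathcal I|=|\mathcal J|+2\hat r$, part 2 follows.

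*Proof of part 3.* Now $\omega=o_P(1)$, $\alpha'=\alpha+o_P(1)$ and $\hat r=o_P(n^{-1/2})$. The failure of (2) and the events (a)–(d) have probability tending to zero. Outside them, $\tau\in\mathcal I$ implies $\tau_0\in\mathcal J+[-2\hat r,2\hat r]$. By the central limit theorem, the last event has probability tending to $1-\alpha$. Part 1 gives the reverse inequality. ∎

### A.4 Proof of Corollary 3.2

We first show that
$$P|g(\cdot,\beta)-g(\cdot,\beta^*)|^2\to0\quad\text{as }\beta\to\beta^*.\tag{11}$$
The gap between the right and left partial derivatives of $L(Z,\cdot)$ at $\beta^*$ is nonnegative. It has mean zero because $Q$ is differentiable. Thus $L(Z,\cdot)$ is almost surely differentiable at $\beta^*$, and by convexity its subgradients are continuous there.

For domination, take the points $\beta_l=\beta^*\pm re_l$ inside the neighborhood in (A4). If $|\beta-\beta^*|\le r/(2\sqrt p)$, monotonicity of subgradients gives $g(z,\beta)^\top(\beta_l-\beta)\le2r|g(z,\beta_l)|$. Hence $|g(z,\beta)|_\infty\le4\max_l|g(z,\beta_l)|$, and dominated convergence proves (11).

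By (11), the consistency of $\hat H$ and $\hat\Sigma$, and $M\to\infty$, both $\psi$ and $\hat\Sigma^{1/2}v$ converge to $\psi^*$ in $L^2(P)$, in probability. Conditioning on $\mathcal T_1$ gives $\mathbb P_{(2)}vv^\top\to I$ and $\mathbb P_{(2)}v\to0$ in probability. This proves (C1).

By (A5),
$$P\psi=-\hat H^{-1}\nabla Q(\hat\beta_{(1)})=-(\hat\beta_{(1)}-\beta^*)+o_P(n^{-1/2}).$$
Chebyshev's inequality, applied conditionally on $\mathcal T_1$, then gives
$$\tilde\beta-\beta^*=\Big(1-\frac{2N}n\Big)(\hat\beta_{(1)}-\beta^*)+\frac Nn(\mathbb P_{(2)}+\mathbb P_{(3)})\psi^*+o_P(n^{-1/2}).$$
By (1), the right side equals $\hat\beta_n-\beta^*+o_P(n^{-1/2})$, which is (C2). Condition (C3) also follows from (1).

With $\beta^*$ held at its value under $P$, conditions (C1)–(C3) assert convergence in probability of functions of the sample. They therefore persist under contiguous alternatives $P_n$. Contiguity of the product laws also forces $P_n\to P$ in total variation, so $\nu(P_n)\to P(X^\top\beta^*=0)$. ∎

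### A.5 Proof of Corollary 3.3

Write $\tilde O$ for $O_P$ up to powers of $\log n$, and put $g^*=g(\cdot,\beta^*)$. Let $\mathbb P$ be the empirical measure of the full sample, of a fold, or of $\mathcal D_1$. Let $H_{\mathbb P}(\beta)=\mathbb P\,\phi''(YX^\top\beta)XX^\top$.

Second-moment bounds, in the Frobenius norm for matrices, give $|\mathbb Pg^*|=\tilde O(\sqrt{p/n})$ and
$$\|(\mathbb P-P)XX^\top\|+\|H_{\mathbb P}(\beta^*)-H\|+\|\mathbb Pg^*g^{*\top}-\Omega\|=\tilde O(p/\sqrt n).$$
Since $\phi''$ is Lipschitz, $\|H_{\mathbb P}(\beta)-H_{\mathbb P}(\beta^*)\|\le\tilde O(\sqrt p)\,|\beta-\beta^*|$ for all $\beta$. With probability tending to one, it follows that $H_{\mathbb P}\succeq I/(2K)$ on the ball of radius $n^{-1/4}$ about $\beta^*$. By convexity, each fit exists, is unique, and lies within $\tilde O(\sqrt{p/n})$ of $\beta^*$. This proves (C3). On the segments joining the fits, $\|H_{\mathbb P}(\beta)-H\|=\tilde O(p/\sqrt n)$.

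Since $\phi''$ is bounded,
$$\mathbb P|g(\cdot,\hat\beta_{(1)})-g^*|^2=\tilde O(p^2/n),\qquad\max_i|g(Z_i,\hat\beta_{(1)})|=\tilde O(\sqrt p)=o_P(M).$$
Therefore $\|\hat\Sigma-\Sigma\|=o_P(1)$, and with probability tending to one no observation is truncated and (2) holds. This proves (C1).

Without truncation, the identity $\mathbb P_{(1)}\psi=0$ gives $\tilde\beta=\hat\beta_{(1)}-\hat H^{-1}\mathbb P_ng(\cdot,\hat\beta_{(1)})$. Let $\bar H$ be the average of $H_{\mathbb P_n}$ over the segment from $\hat\beta_n$ to $\hat\beta_{(1)}$. Then
$$\tilde\beta-\hat\beta_n=\hat H^{-1}(\hat H-\bar H)(\hat\beta_{(1)}-\hat\beta_n)=\tilde O(p^{3/2}/n).$$
Since $\gamma<1/5$, this gives (C2). Theorem 3.1 now applies along every sequence in $\mathcal P_n(\nu)$, which yields the uniform statement. ∎

### A.6 Proof of Theorem 3.4

We may assume $\epsilon<1$. Write $\lambda=\nu\sqrt{\log2p}$, and let $\Phi$ be the standard normal distribution function.

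*Step 1: a family of distributions.* For $\mu\in\mathbb R^p$, let $J$ be uniform on $\{1,\dots,p\}$, let $\xi\mid J\sim N(\mu_J,1)$, and let $Y$ be an independent random sign. Let $\bar\xi$ be $\xi$ clipped to $[-\log n,\log n]$. Define $P_\mu$ by $X=Y\sqrt p\,\bar\xi e_J$.

The criterion separates over the $p$ cells: $\sqrt p\beta_j^*$ minimizes $b\mapsto E\{\phi(b\bar\xi)\mid J=j\}$. This function has derivative $\phi'(0)E(\bar\xi\mid J=j)$ at zero. For $|\mu_j|\le1$ and large $n$, its second derivative lies between positive constants on a fixed neighborhood of zero.

Hence there is a small $\mu_0=\mu_0(\phi)>0$ with the following property. If $|\mu|_\infty\le2\mu_0$ and $n$ is large, then $\sqrt p\beta_j^*$ lies between two positive constant multiples of $\mu_j$, and the diagonal matrices $PXX^\top$, $H$ and $\Omega$ have diagonal entries between positive constants. The bounds on $|X|$ and $|g|$ hold by clipping.

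In a cell with $\mu_j\ge\mu_0$, we have $|X^\top\beta^*|/|X|=\beta_j^*>2n^{-1/4}$ for large $n$. Thus $P_\mu\in\mathcal P_n(\nu)$ whenever $|\mu|_\infty\le2\mu_0$ and at most $\nu p$ cells have $\mu_j<\mu_0$.

Let $S_j$ be the sum of the $\xi_i$ in cell $j$. With probability tending to one, uniformly over these $\mu$, no observation is clipped, $\hat\beta_n$ exists, and $S_j>0$ whenever $\mu_j\ge\mu_0$. The derivative of the empirical criterion at zero shows that $\hat\beta_{nj}$ has the sign of $S_j$. On this event,
$$\tau=\frac1p\sum_j\Phi(-\mu_j\operatorname{sign}S_j).\tag{12}$$

*Step 2: the term $n^{-1/2}$.* Compare $\mu_j\equiv\mu_0$ with $\mu_j\equiv\mu_0+\epsilon/\sqrt n$. The two sample laws are within $\epsilon/2$ in total variation. By (12), the two test errors equal, with probability tending to one, constants that differ by at least a multiple of $\epsilon/\sqrt n$. Under the first law, $\mathcal I'_n$ contains both constants with probability at least $1-2\alpha-\epsilon/2-o(1)$.

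This proves the bound for those $n$ with $\lambda\le\lambda_0$, for any constant $\lambda_0$. Assume from now on that $\lambda>\lambda_0$, with $\lambda_0=\lambda_0(\epsilon)$ large. Then $q=\lfloor\nu p\rfloor$ is large and satisfies $q\ge\nu p/2\ge\sqrt p$.

*Step 3: two priors.* We use a Fourier perturbation of the kind employed for normal mixture densities by Kim (2014). Let $\kappa$ be a real even function with $\kappa(0)=1$, whose Fourier transform $\hat\kappa$ is smooth and supported in $\{1/2\le|t|\le1\}$. Put
$$\Lambda=\tfrac12\sqrt{\log q},\qquad\delta=c_1\sqrt{\Lambda/q}.$$
Let $g_0$ be the density proportional to $(1+\theta^2)^{-3}$, and let $\Delta$ have Fourier transform $\delta\Lambda^{-1}\hat\kappa(t/\Lambda)e^{t^2/2}$. Then $\int\Delta=0$. Six integrations by parts give
$$(1+\theta^2)^3|\Delta(\theta)|\le C\delta\Lambda^6e^{\Lambda^2/2}=C\delta\Lambda^6q^{1/8},$$
which tends to zero as $q\to\infty$. For large $\lambda_0$, therefore, $g_1=g_0+\Delta$ is a density with $g_1\le2g_0$.

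Let $f_k$ be the convolution of $g_k$ with $N(0,1)$. Then $f_1(x)-f_0(x)=\delta\kappa(\Lambda x)$, and $f_0(x)$ is at least a constant times $(1+x^2)^{-3}$. Hence
$$\int\frac{(f_1-f_0)^2}{f_0}\le\frac{C\delta^2}\Lambda=\frac{Cc_1^2}q.$$
The chi-squared divergence between the $q$-fold products is at most $e^{Cc_1^2}-1$. Choose $c_1=c_1(\epsilon)$ so that their total variation distance is at most $\epsilon/4$.

Under prior $k\in\{0,1\}$, draw $\theta_1,\dots,\theta_q$ iid from $g_k$. Set $\mu_j=\theta_j\sqrt{p/n}$ for $j\le q$, and $\mu_j=\mu_0$ for $j>q$. Since $E\sum_{j\le q}\mu_j^2=O(p^2/n)$, we have $P_\mu\in\mathcal P_n(\nu)$ with prior probability tending to one.

*Step 4: reduction to Gaussian observations.* Let $N_j$ be the count in cell $j$. For $j\le q$, put $w_j=S_j/\sqrt{N_j}$, using an independent standard normal variable if $N_j=0$. Given $\theta$ and the cell labels, the $w_j$ are independent $N(\theta_j\sqrt{pN_j/n},1)$. The expected Kullback–Leibler divergence between this law and $N(\theta,I)$ is $O(qp/n)=o(1)$. Given the cell labels and $w$, the law of the sample does not depend on $\theta$.

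Up to $o(1)$ in total variation, we may therefore assume that $w_j=\theta_j+G_j$ with independent standard normal $G_j$, and that the sample is generated from $w$ by a kernel depending on neither $\theta$ nor $k$.

Expand $\Phi$ at zero in (12). The priors have bounded third moments, so the remainder is $O_P\{(p/n)^{3/2}\}$. Since $\theta_j\operatorname{sign}w_j=|w_j|-G_j\operatorname{sign}w_j$,
$$\tau=\tau^\circ(w)+\sqrt{\frac q{2\pi np}}\,\{\mathcal E+o_P(1)\},\qquad\mathcal E=\frac1{\sqrt q}\sum_{j\le q}G_j\operatorname{sign}w_j,$$
where the function $\tau^\circ$ does not depend on $k$. We have $E\{G\operatorname{sign}(\theta+G)\mid\theta\}=2\Phi'(\theta)$. Under prior $k$, therefore, $\mathcal E$ has mean $m_k=2\sqrt qf_k(0)$ and variance at most one. The means differ by $m_1-m_0=2c_1\sqrt\Lambda$.

*Step 5: conclusion.* Let $B_k$ be the event that the interval $\sqrt{2\pi np/q}\,\{\mathcal I'_n-\tau^\circ(w)\}$ comes within $c_1\sqrt\Lambda/2$ of $m_k$. By the coverage assumption and Chebyshev's inequality, $B_k$ has probability at least $1-\alpha-\epsilon/4-o(1)$ under prior $k$, provided $\lambda_0$ is large.

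The laws of $w$ and the sample under the two priors are within $\epsilon/4+o(1)$ in total variation. Under prior $0$, the event $B_0\cap B_1$ thus has probability at least $1-2\alpha-3\epsilon/4-o(1)$. On this event,
$$\sqrt n\,|\mathcal I'_n|\ge c_1\sqrt{\frac{q\Lambda}{2\pi p}}\ge c(1+\sqrt\lambda).$$
The supremum over $\mathcal P_n(\nu)$ is at least the prior average minus $o(1)$, which completes the proof. ∎
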